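# Sharp CVaR Bounds for Open-Loop Policy Evaluation in POMDPs and the Long-Horizon Limits of Observation Model Simplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a policy of a partially observable Markov decision process (POMDP) under the Conditional Value-at-Risk (CVaR) requires simulating beliefs, which is costly when the observation model is complex. Pariente and Indelman bound the value using a simplified observation model and an accumulated discrepancy $\epsilon$. Their bounds can widen linearly with the horizon $T$, and their upper bound becomes the largest possible return once $\epsilon$ reaches the risk level $\alpha$.

We determine how far this can be improved for open-loop policies with exact beliefs. We first give an interval that contains the value under every observation model. It depends only on the mean and covariance of the state costs, and no narrower interval follows from these moments. We then study a corridor with i.i.d. costs of variance $\sigma^2$ and finite fourth moment. For Gaussian costs and sensors that see $n$ steps ahead, the largest excess of the CVaR over the mean is asymptotically the fully observed excess multiplied by Landau's constant $L_n=1,\frac54,\frac{89}{64},\dots$ For every such cost distribution and unrestricted sensors, the multiplier is asymptotic to $(\ln T)/\pi$.

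These results yield matching limits on simplification in the corridor. Under any fixed positive bound on the expected per-step discrepancy, the best worst-case interval width is $(1+o(1))k_\alpha\sigma\sqrt T\ln T/\pi$, where $k_\alpha$ is the CVaR of a standard normal variable. This width is achieved without using the simplified observation model. The order $\sqrt T\ln T$ remains necessary when the total discrepancy is an arbitrarily small positive constant.

## 1 Introduction

An agent that acts under partial observability often compares candidate plans by their unfavorable outcomes rather than their averages. The static CVaR objective formalizes this comparison. The agent predicts its future beliefs, adds up the costs of those beliefs, and averages the worst $\alpha$ fraction of the resulting returns. Each predicted belief requires evaluations of the observation model, so it is attractive to replace that model by a cheaper one.

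Pariente and Indelman (2026a), henceforth PI, develop bounds for this replacement. Their bounds are governed by a sum $\epsilon$ of one-step discrepancies, and they identify the growth of this sum with the horizon as a limitation. The issue already appears in their open-loop experiments, where $\epsilon$ lies between $0.20$ and $0.53$ and one of the risk levels is $\alpha=0.1$. We ask what any method can certify when the horizon is long.

For an open-loop policy, the observation model affects neither the law of the states nor the expected return. It affects only the excess of the CVaR over the mean, which we call the *risk premium*. A blind sensor has zero premium. One might expect a perfect sensor to have the largest premium, since conditional expectation reduces dispersion. This is true for one step, but it fails for a sum of costs filtered at different times.

For example, let the costs $w_t$ be independent standard normal variables, and suppose that the agent observes
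$$z_t=\tfrac12w_{t+1}+\tfrac34w_t-\tfrac38w_{t-1}+\tfrac3{16}w_{t-2}-\cdots .$$
The $z_t$ are again independent and standard normal. For $t\ge2$, the belief cost is $\frac34z_t+\frac12z_{t-1}$. The return therefore has standard deviation asymptotic to $\frac54\sqrt T$, compared with $\sqrt T$ under full observation. We show that $\frac54$ is the exact worst case for one step of look-ahead, and that the same effect determines the limits of simplification.

Our contributions, all for open-loop policies and exact beliefs, are the following.

- **Bounds that need no observation model.** For every POMDP with square-integrable costs, we bound the value using the mean and covariance of the state costs. Both endpoints are attained for every mean, covariance and risk level.
- **The worst-case sensor.** In a corridor with i.i.d. Gaussian costs, look-ahead $n$ multiplies the long-horizon risk premium by at most Landau's constant $L_n$, and this is attained. The upper bound covers nonlinear sensors and all i.i.d. costs with finite fourth moment.
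- **A lower bound for every simplification method.** For each such cost distribution, we construct original models that share a simplified model and its discrepancy functions, but whose values differ by order $\sqrt T\ln T$. At fixed per-step discrepancy, the leading constant matches our upper bound.

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Section 5 gives the general bounds, Section 6 treats look-ahead sensors, and Section 7 proves the limits on simplification. Sections 8 and 9 discuss limitations and conclusions. All proofs are in the appendices.

## 2 Related Work

Lev-Yehudi, Barenboim and Indelman (2024) bound the effect of a simplified observation model on expected values through a state-dependent total variation distance. PI extend this approach to static CVaR, and their paper is the closest to ours. Related papers treat iterated CVaR and the CVaR of the immediate cost, which are different objectives (Pariente and Indelman 2026b, 2026c). Robustness of expected values to observation perturbations is studied by Demirci, Kara and Yüksel (2025) and Kraske et al. (2026). Lobel and Parr (2024) give a tight simulation lemma for expected values in MDPs. For a single random variable, the worst-case CVaR given its mean and variance is known (Chen, He and Zhang 2011). Theorem 5.2 is a partially observed counterpart of that result.

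Several of our tools are classical. Landau (1913) found the largest partial sum of the Taylor coefficients of a bounded analytic function, and we use his extremal function as a sensor. The associated square-root factorization of the summation matrix appears in Bennett (1977) and in private continual counting. Henzinger, Kalinin and Upadhyay (2025) give refined estimates of the corresponding factorization norms and discuss their connection with Landau's constants. The constant $1/\pi$ in those matrix problems is not a contribution of this paper.

Two precedents concern extremal information. Mertens and Zamir (1977) show that the normal distribution governs the maximal variation of a bounded martingale. Bergemann, Heumann and Morris (2015) show that signals which confound different shocks maximize aggregate volatility in a class of Gaussian games. To our knowledge, the worst-case CVaR of a belief return over all sensors, and the resulting limits on simplification, have not been determined before.

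## 3 Preliminaries

### 3.1 Partially Observable Markov Decision Process

Fix an initial belief, a transition model, a state cost $c$, and an open-loop policy $a_1,\dots,a_T$. These determine the law of the states $x_1,\dots,x_T$ and of the costs $c_t\triangleq c(x_t,a_t)$, which we assume to be square-integrable.

An *observation model*, or *sensor*, is a sequence of kernels $p=(p_t)$. Given the states, the observations $z_t\sim p_t(\cdot\mid x_t)$ are independent. Let $\mathcal F_t\triangleq\sigma(z_1,\dots,z_t)$, with $\mathcal F_0$ trivial, and write
$$\mathbb E_t\triangleq\mathbb E[\,\cdot\mid\mathcal F_t],\qquad D_t\triangleq\mathbb E_t-\mathbb E_{t-1}.$$
The operators $D_t$ are mutually orthogonal projections on $L^2$. The belief cost at time $t$ is $\mathbb E_tc_t$. As in PI, the return is
$$R_p\triangleq\sum_{t=1}^T\mathbb E_tc_t .$$
We omit the cost of the initial belief, which is a constant. The mean $\mu\triangleq\mathbb ER_p=\sum_t\mathbb Ec_t$ does not depend on $p$.

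### 3.2 Conditional Value-at-Risk

Throughout, $\alpha\in(0,1)$ is fixed. We use the standard representations (Rockafellar and Uryasev 2000; Föllmer and Schied 2016)
$$\operatorname{CVaR}_\alpha(X)=\min_{y}\Big\{y+\tfrac1\alpha\mathbb E(X-y)^+\Big\}=\max\Big\{\tfrac1\alpha\mathbb E[X\psi]:0\le\psi\le1,\ \mathbb E\psi=\alpha\Big\}.$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$k_\alpha\triangleq\operatorname{CVaR}_\alpha(\mathcal N(0,1))=\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha},\qquad \kappa_\alpha\triangleq\sqrt{\frac{1-\alpha}{\alpha}}.$$
Every admissible $\psi$ has variance at most $\alpha(1-\alpha)$. The Cauchy–Schwarz inequality therefore gives
$$|\operatorname{CVaR}_\alpha(X+Y)-\operatorname{CVaR}_\alpha(X)|\le\kappa_\alpha\|Y\|_2\qquad\text{whenever }\mathbb EY=0. \tag{1}$$

### 3.3 Two Classical Results

Let $r_i\triangleq4^{-i}\binom{2i}{i}$ be the Taylor coefficients of $(1-\zeta)^{-1/2}$. Landau's constants are $L_n\triangleq\sum_{i=0}^nr_i^2$. Squaring the series and applying Wallis' estimates give
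$$\sum_{i+j=k}r_ir_j=1,\qquad L_n=\frac{\ln n}{\pi}+O(1),\qquad L_n-L_m\le\frac1\pi\ln\frac nm\quad(1\le m\le n). \tag{2}$$

**Theorem 3.1 (Landau 1913).** *For every $m\ge0$ there is a real, absolutely summable sequence $(h_i)_{i\ge0}$ such that*
$$\sum_{i\ge0}h_ih_{i+k}=\mathbf 1\{k=0\}\quad(k\ge0),\qquad h_0+\dots+h_m=L_m.$$

Landau's short argument is recalled in Appendix B.3. We set $h_i=0$ for $i<0$.

**Theorem 3.2 (Burkholder 1988).** *Let $f$ and $g$ be Hilbert-space-valued martingales in the same filtration. If $|g_0|\le|f_0|$ and $|g_t-g_{t-1}|\le|f_t-f_{t-1}|$ for all $t$, then $\|g_t\|_4\le3\|f_t\|_4$ for all $t$.*

## 4 Problem Formulation

The value and the risk premium under $p$ are
$$Q_p(\alpha)\triangleq\operatorname{CVaR}_\alpha(R_p),\qquad \rho_p\triangleq Q_p(\alpha)-\mu\ge0 .$$
Let $q$ be a simplified observation model. Each of $R_p$ and $R_q$ uses the Bayesian beliefs of its own model. Following PI, define
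$$\Delta_t(x)\triangleq\|p_t(\cdot\mid x)-q_t(\cdot\mid x)\|_1\in[0,2],\qquad \epsilon\triangleq\sum_{t=1}^T\mathbb E\Delta_t(x_t).$$
If $d_{\max}$ bounds the return, the upper bound stated in PI (Theorem 6.2 and Corollary 6.4) is
$$U=\Big(1-\frac\epsilon\alpha\Big)Q_q(\alpha-\epsilon)+\frac\epsilon\alpha d_{\max}\quad\text{if }\epsilon<\alpha,\qquad U=d_{\max}\quad\text{otherwise}.$$
We use it only for comparison. Since CVaR dominates the mean,
$$U-\mu\ge\min(1,\epsilon/\alpha)\,(d_{\max}-\mu). \tag{3}$$

A *certificate* is any rule with the following input and output. It receives the entire simplified POMDP, the policy, $\alpha$, and the exact functions $\Delta_t$. It returns an interval that contains $Q_p(\alpha)$ for every $p$ with these discrepancy functions. Its computation is unrestricted, so a lower bound for certificates also applies to bounds built from simplified rollouts and stored discrepancies.

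We say that $p$ has *range* $n$ if, for every $t$, $\mathcal F_t$ is independent of $(c_s)_{s>t+n}$. Every sensor has range $T-1$. A *range-$n$ certificate* need only be valid for original models of range $n$.

Our main example is the **corridor**. Its cells $(w_s)_{s\in\mathbb Z}$ are i.i.d., with a fixed distribution of variance $\sigma^2>0$ and finite fourth moment. Bernoulli obstacles are one instance. The agent advances one cell per step, its state is $x_t=(t,(w_s)_{s\in\mathbb Z})$, and it pays $c_t=w_t$. A sensor that reads only cells $s\le t+n$ at time $t$ has range $n$.

Under full observation, the corridor's risk premium is $(1+o(1))k_\alpha\sigma\sqrt T$ by the central limit theorem. For bounded cells and $d_{\max}=T\operatorname{ess\,sup}w_1$, the gap in (3) is linear in $T$ whenever $\epsilon$ is bounded away from zero.

## 5 CVaR Bounds Without an Observation Model

Let $\bar c_t\triangleq c_t-\mathbb Ec_t$, with $\bar c_t=0$ for $t>T$. The centered cost-to-go is $G_t\triangleq\sum_{s\ge t}\bar c_s$. We start from a standard martingale decomposition.

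**Lemma 5.1.** *For every observation model, $R_p-\mu=\sum_{t=1}^TD_tG_t$.*

*Proof.* See Appendix A.1. ∎

Thus an observation revises the agent's estimate of present and future costs, but leaves the belief costs already charged unchanged. A sensor can increase the variance of the return by correlating the costs ahead negatively with those behind.

Let $K$ be the covariance matrix of $(c_1,\dots,c_T)$. It determines the covariance matrix $C$ of $(G_1,\dots,G_T)$. Define
$$\Gamma(K)\triangleq\max\Big\{\operatorname{tr}\big[(\Lambda C\Lambda)^{1/2}\big]:\ \Lambda=\operatorname{diag}(\lambda),\ \lambda\ge0,\ \textstyle\sum_t\lambda_t^2=1\Big\}.$$

**Theorem 5.2.**

1. ***Bounds.*** *For every POMDP with square-integrable costs, every open-loop policy and every observation model $p$, we have $\operatorname{Var}R_p\le\Gamma(K)^2$ and*
$$\mu\le Q_p(\alpha)\le\mu+\kappa_\alpha\Gamma(K).$$
2. ***Optimality.*** *For every vector of mean costs, every positive semidefinite $K$ and every $\alpha$, there is a finite state process with these cost moments for which each endpoint is attained by some sensor.*
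3. ***Gaussian costs.*** *Suppose that the costs are jointly Gaussian, $K$ is nonsingular, and each state determines the whole cost vector. Then some scalar linear sensor has $Q_p(\alpha)=\mu+k_\alpha\Gamma(K)$.*

*Proof.* See Appendix A.2. ∎

The interval holds for every $\epsilon$, including $\epsilon\ge\alpha$. Its inputs are moments of state trajectories, so it involves no observations or belief updates. With $v_t=\lambda_t^2$, the objective defining $\Gamma$ equals $\operatorname{tr}[(C^{1/2}\operatorname{diag}(v)C^{1/2})^{1/2}]$. Computing $\Gamma$ is therefore a concave maximization over the simplex.

## 6 Value Function Bounds for Look-Ahead Sensors

### 6.1 Bounds for Weakly Correlated Costs

**Theorem 6.1.** *Suppose that $K\preceq\sigma^2I$ and that $p$ has range $n$. Then*
$$\operatorname{Var}R_p\le\sigma^2L_n^2T,\qquad 0\le\rho_p\le\kappa_\alpha\sigma L_n\sqrt T .$$
*In particular, $\rho_p\le\kappa_\alpha\sigma L_{T-1}\sqrt T$ for every observation model.*

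*Proof.* See Appendix B.1. ∎

The hypothesis holds whenever $\sum_s|\operatorname{Cov}(c_t,c_s)|\le\sigma^2$ for all $t$. For costs with uniformly summable correlations, the theorem therefore replaces the linear gap in (3) by $O(\sqrt T\ln T)$.

### 6.2 Sharp Constants for Independent Costs

A variance bound alone cannot improve on the factor $\kappa_\alpha$, and the return under a nonlinear sensor need not be approximately normal. For independent costs, however, the Gaussian factor is an asymptotic upper bound for all sensors.

**Theorem 6.2.** *Let the costs be i.i.d. with variance $\sigma^2>0$ and finite fourth moment. As $T\to\infty$,*
$$\rho_p\le(k_\alpha+o(1))\,\sigma L_n\sqrt T,$$
*uniformly over $0\le n\le T-1$ and over all observation models $p$ of range $n$.*

*Proof.* See Appendix B.2. ∎

**Theorem 6.3.** *In the corridor with Gaussian cells, uniformly over $0\le n\le T-1$ as $T\to\infty$,*
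$$\sup_{p\text{ of range }n}\rho_p=(1+o(1))\,L_n\,k_\alpha\sigma\sqrt T .$$
*Scalar linear sensors attain this asymptotic value.*

*Proof.* See Appendix B.3. ∎

Replacing the sensor by a perfect one is thus asymptotically conservative in this corridor when $n=0$. For every $n\ge1$ it can understate the risk premium, by the factor $L_n$. The example in the introduction is the extremal sensor for $n=1$.

## 7 Lower Bounds for Observation Model Simplification

### 7.1 Fixed Per-Step Discrepancy

The next construction applies to every admissible cell distribution. Its sensors are, at each step, as close to pure noise as desired.

**Theorem 7.1.** *Consider the corridor, fix $\eta>0$, and let $n=n(T)\le T-1$ tend to infinity. There are real functions $u_t$ of the state such that, for large $T$, the models*
$$q_t=\mathcal N(0,1),\qquad p_t^+=\mathcal N(u_t(x),1),\qquad p_t^0=\mathcal N(|u_t(x)|,1)$$
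*have the following properties.*

1. *Both $p^+$ and $p^0$ have range $n$. They have the same discrepancy functions from $q$, and $\mathbb E\Delta_t(x_t)\le\eta$ for all $t$.*
2. *Their risk premiums satisfy*
$$\rho_{p^+}=(1+o(1))\,\frac{k_\alpha\sigma}{\pi}\sqrt T\ln n,\qquad \rho_{p^0}=o(\sqrt T\ln n).$$

*Proof.* See Appendix C.1. ∎

**Corollary 7.2.** *In the setting of Theorem 7.1, consider inputs with $\mathbb E\Delta_t(x_t)\le\eta$ for all $t$. The smallest worst-case width of a range-$n$ certificate is*
$$(1+o(1))\,\frac{k_\alpha\sigma}{\pi}\sqrt T\ln n .$$
*It is achieved by a certificate that ignores both $q$ and $\Delta_t$.*

*Proof.* A certificate receives the same input for $p^+$ and $p^0$, so its interval contains both values. Theorem 6.2 supplies an interval of the stated width with lower endpoint $\mu$. ∎

Taking $n=T-1$ covers unrestricted sensors. The leading term does not depend on $\eta$. To first order and in the worst case, a simplified sensor of any fixed per-step accuracy adds nothing to what the state model already certifies.

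### 7.2 Fixed Total Discrepancy

The logarithm persists when $\epsilon$ stays below $\alpha$.

**Theorem 7.3.** *Consider the corridor and fix $0<\epsilon\le4\min(\alpha,1-\alpha)$. There are models $q,p,p'$ such that both $p$ and $p'$ have discrepancies $\Delta_1\equiv\epsilon$ and $\Delta_t\equiv0$ for $t\ge2$. Under $q$ and $p'$, the return equals $\sum_{t=1}^Tw_t$. As $T\to\infty$,*
$$Q_p(\alpha)-Q_{p'}(\alpha)=(1+o(1))\,\frac{\epsilon\,\sigma}{(2\pi)^{3/2}\alpha}\sqrt T\ln T .$$
*Hence, under any fixed positive bound on the total discrepancy, the smallest worst-case width of a certificate in the corridor is $\Theta(\sqrt T\ln T)$.*

*Proof.* See Appendix C.2. ∎

This example also bears on the proposal in PI (Theorem 7.4) to replace $d_{\max}$ by the largest of $N_b$ simplified returns. The resulting upper bound never exceeds that sample maximum. For fixed $N_b$, the maximum here is $\mu+O(\sqrt T)$ in probability. It therefore lies below $Q_p(\alpha)$ with probability tending to one, so the positive coverage probability stated there for small $\epsilon$ does not hold in general.

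## 8 Limitations

The open-loop assumption is necessary for a sublinear width. Let a hidden fair bit be reported correctly at time 1 under $q$, with no later information. Let the policy bet on the more probable value at every step, and charge one unit for each wrong bet. One original model flips the report with probability $\epsilon/2<1/2$, giving the constant return $\epsilon T/2$. Another attaches an irrelevant mark with that probability, giving return zero. Their discrepancy functions coincide.

Our lower bounds concern the worst case. The sensors are designed for the purpose and may read all cells behind the agent. A particular simplified model may permit a much narrower interval. The sharp constants are asymptotic at fixed $\alpha$, although Theorems 5.2 and 6.1 hold at every horizon.

We do not determine the exact constant for non-Gaussian cells at a fixed range $n\ge1$, or the optimal dependence on $\epsilon$ in Theorem 7.3. We also do not analyze particle approximations or the estimation of $K$.

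## 9 Conclusions

For open-loop policies, informative CVaR bounds survive beyond the threshold $\epsilon=\alpha$, and they can be computed from the state model alone. For weakly correlated costs, their width is $O(\sqrt T\ln T)$. The corridor shows that no bound based on a simplified sensor and its discrepancy functions can improve this order in the worst case. At fixed per-step discrepancy, the optimal leading constant there is $k_\alpha\sigma/\pi$. The logarithm arises because a sensor that looks ahead can make the belief return more dispersed than the realized cost, by a factor that Landau's constants describe exactly in the Gaussian case.

## Appendix A: Proofs of the General Bounds

### A.1 Proof of Lemma 5.1

Since $G_t=\bar c_t+G_{t+1}$,
$$D_tG_t=\mathbb E_t\bar c_t+\mathbb E_tG_{t+1}-\mathbb E_{t-1}G_t .$$
Sum over $t$, and use $G_{T+1}=0$ and $\mathbb E_0G_1=0$. ∎

### A.2 Proof of Theorem 5.2

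**Bounds.** Put $d_t=D_tG_t$ and $s^2=\operatorname{Var}R_p=\sum_t\|d_t\|_2^2$. We may assume $s>0$. Let $\lambda_t=\|d_t\|_2/s$.

Define linear maps $A,V:\mathbb R^T\to L^2$ that send the $t$th basis vector to $G_t$ and to $d_t/\|d_t\|_2$, respectively. The latter is taken to be zero if $d_t=0$. Then $A^*A=C$, and $V$ is a contraction because the $d_t$ are orthogonal. Since $\langle d_t,G_t\rangle=\|d_t\|_2^2$, duality between the operator and trace norms gives
$$s=\operatorname{tr}(V^*A\Lambda)\le\operatorname{tr}\big[(\Lambda C\Lambda)^{1/2}\big]\le\Gamma(K).$$
The CVaR bounds follow from $\rho_p\ge0$ and (1).

**Optimality.** A blind sensor gives $R_p=\mu$. For the other endpoint, write $\Gamma=\Gamma(K)$. If $\Gamma=0$, then $K=0$ and there is nothing to prove.

Otherwise, choose a maximizing $\Lambda$ and a polar decomposition $C^{1/2}\Lambda=O(\Lambda C\Lambda)^{1/2}$, with $O$ orthogonal. Set $B=O^\top C^{1/2}$ and $\beta_t=B_{tt}$. Then
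$$B^\top B=C,\qquad |\beta|\ge\sum_t\lambda_t\beta_t=\operatorname{tr}(B\Lambda)=\Gamma .$$

Let $e_1,\dots,e_T$ be any martingale differences of unit variance in their own filtration. Define $G_t=\sum_sB_{st}e_s$ and $G_{T+1}=0$. Let $c_t$ be its prescribed mean plus $G_t-G_{t+1}$. These costs have covariance $K$. Take the state to be $(t,e_1,\dots,e_T)$ and the observation to be $z_t=e_t$. By Lemma 5.1,
$$R_p-\mu=\sum_t\beta_te_t. \tag{4}$$
The variance bound now forces $|\beta|=\Gamma$.

It remains to choose $e$. Let $Y$ equal $\kappa_\alpha$ with probability $\alpha$, and $-1/\kappa_\alpha$ otherwise. It has mean zero and variance one. Independently, let $\tau$ satisfy $\mathbb P(\tau=t)=\beta_t^2/\Gamma^2$. Set
$$e_t=\frac{\Gamma}{\beta_t}\,Y\,\mathbf 1\{\tau=t\}\qquad\text{if }\beta_t\ne0,$$
and use independent fair signs at the other times.

Each $e_t$ has variance one. On $\{\tau=t\}$, the earlier variables are zeros or independent signs and carry no information about $Y$. Hence the $e_t$ are martingale differences. They take finitely many values, and (4) becomes $R_p-\mu=\Gamma Y$. Its CVaR is $\kappa_\alpha\Gamma$.

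**Gaussian costs.** Now $B$ is invertible, and $e=(B^\top)^{-1}G$ is a standard normal vector that is linear in the centered costs. For the sensor $z_t=e_t$, equation (4) gives a normal return of variance $\Gamma^2$. ∎

## Appendix B: Proofs for Look-Ahead Sensors

### B.1 Proof of Theorem 6.1

For finitely supported sequences $a,b$ indexed by $i\ge0$, with Euclidean norms $|a|,|b|$, define
$$\xi_s=\sum_jb_j\bar c_{s+j},\qquad W_t^{a,b}=\sum_ia_i\xi_{t+i}.$$
We have $\mathbb E\xi_s^2\le\sigma^2|b|^2$, and $\xi_s=0$ for $s>T$. By Cauchy–Schwarz,
$$(D_tW_t^{a,b})^2\le|a|^2\sum_{i:\,a_i\ne0}(D_t\xi_{t+i})^2. \tag{5}$$
Orthogonality of the $D_t$ then yields
$$\Big\|\sum_{t=1}^TD_tW_t^{a,b}\Big\|_2^2\le|a|^2\sum_{s=1}^T\sum_{t=1}^T\|D_t\xi_s\|_2^2\le\sigma^2T|a|^2|b|^2. \tag{6}$$

Let $r^{(n)}=(r_0,\dots,r_n)$, and write $W_t^{(n)}$ for the case $a=b=r^{(n)}$. By (2), the coefficient of $\bar c_{t+k}$ in $W_t^{(n)}$ is one for $0\le k\le n$. The range assumption gives $D_t\bar c_s=0$ for $s>t+n$. Hence $D_tG_t=D_tW_t^{(n)}$. Lemma 5.1, (6) and $|r^{(n)}|^2=L_n$ prove the variance bound, and (1) gives the bound on $\rho_p$. ∎

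The bound on $\|\sum_tD_tG_t\|_2$ just proved holds for any filtration with the range property. We use it in that form in Appendix C.1.

### B.2 Proof of Theorem 6.2

Normalize $\sigma=1$, and put $\nu=\max(3,\mathbb E\bar c_1^4)$. Fix an integer $J\ge2$ and let $T\ge J^2$. We divide time into $J$ blocks, bound the conditional variance of each block, and compare the blocks with independent normal variables.

**Step 1: Shortening the filter.** Let $m=\min(n,\lfloor T/J^2\rfloor)$. If $m<n$, then (2) gives $L_n-L_m\le\pi^{-1}\ln(2J^2)$. In all cases,
$$\frac{L_n-L_m}{L_n}\le\theta_T\triangleq\frac{\ln(2J^2)}{\pi L_{\lfloor T/J^2\rfloor}},$$
and $\theta_T\to0$ for fixed $J$.

The difference $W_t^{(n)}-W_t^{(m)}$ equals $W_t^{a,b}$ with $a=r^{(n)}-r^{(m)}$ and $b=r^{(n)}+r^{(m)}$. Here $|a|^2=L_n-L_m$ and $|b|^2\le4L_n$. By (6),
$$\Big\|R_p-\mu-\sum_tD_tW_t^{(m)}\Big\|_2\le2L_n\sqrt{T\theta_T}. \tag{7}$$

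**Step 2: Bounds for each block.** From now on, $\xi_s=\sum_{i=0}^mr_i\bar c_{s+i}$. Independence gives $\mathbb E\xi_s^2\le L_m$ and $\mathbb E\xi_s^4\le\nu L_m^2$. Moreover, $\xi_s$ and $\xi_{s'}$ are independent when $|s-s'|>m$.

Put $t_j=\lfloor jT/J\rfloor$. For $1\le j\le J$, define
$$Y_j=\frac1{L_m\sqrt T}\sum_{t_{j-1}<t\le t_j}D_tW_t^{(m)},\qquad \Xi_j=\frac{(\xi_s)_{t_{j-1}<s\le t_j+m}}{\sqrt{L_mT}},\qquad V_j=|\Xi_j|^2 .$$
Let $v=(J+2)/J^2\le2/J$. The vector $\Xi_j$ has at most $T/J+1+m\le vT$ coordinates. Consequently,
$$\mathbb EV_j\le v,\qquad \|V_j\|_2\le\sqrt\nu\,v,\qquad \operatorname{Var}V_j\le\frac{\nu v(2m+1)}T\le\frac{6\nu}{J^3}.$$

By (5), the increment of $Y_j$ at time $t$ has absolute value at most $|D_t\Xi_j|$. Therefore
$$\mathbb E_{t_{j-1}}Y_j^2\le\mathbb E_{t_{j-1}}\sum_{t_{j-1}<t\le t_j}|D_t\Xi_j|^2\le\mathbb E_{t_{j-1}}V_j .$$
Jensen's inequality gives
$$\mathbb E\big(\mathbb E_{t_{j-1}}Y_j^2-v\big)^+\le\mathbb E|V_j-\mathbb EV_j|\le\sqrt{6\nu}\,J^{-3/2}. \tag{8}$$
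Next, apply Theorem 3.2 to the partial sums of $Y_j$ and the martingale $\mathbb E_t\Xi_j$, both started at time $t_{j-1}$. This gives $\|Y_j\|_4\le3\|V_j\|_2^{1/2}$, and so
$$\mathbb E|Y_j|^3\le27\nu^{3/4}v^{3/2}. \tag{9}$$

**Step 3: Gaussian comparison.** We use Lindeberg's replacement method. Let $y_*=\Phi^{-1}(1-\alpha)$, $\omega=J^{-1/6}$, and
$$f(y)=\omega\ln\big(1+e^{(y-y_*)/\omega}\big).$$
Then
$$(y-y_*)^+\le f(y)\le(y-y_*)^++\omega,\qquad 0\le f''\le\omega^{-2},\qquad |f'''|\le\omega^{-2}.$$
Let $N_1,\dots,N_J$ be i.i.d. $\mathcal N(0,v)$ variables, independent of everything else. Put $S_j=Y_1+\dots+Y_j$ and $f_j(y)=\mathbb Ef(y+N_{j+1}+\dots+N_J)$. Each $f_j$ obeys the same derivative bounds as $f$.

Expand $f_j$ about $S_{j-1}$. The first-order terms vanish in expectation because $\mathbb E_{t_{j-1}}Y_j=0$. Since $f_j''\ge0$,
$$\mathbb Ef_j(S_{j-1}+Y_j)-\mathbb Ef_j(S_{j-1}+N_j)\le\frac{\mathbb E(\mathbb E_{t_{j-1}}Y_j^2-v)^+}{2\omega^2}+\frac{\mathbb E|Y_j|^3+\mathbb E|N_j|^3}{6\omega^2}.$$
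By (8) and (9), the right side is at most $A_\nu\omega^{-2}J^{-3/2}$, where $A_\nu$ depends only on $\nu$. The left sides telescope. With $Z$ standard normal, we obtain
$$\mathbb Ef(S_J)\le\mathbb Ef\big(\sqrt{1+2/J}\,Z\big)+A_\nu J^{-1/6}\le\mathbb E(Z-y_*)^++(A_\nu+2)J^{-1/6}.$$

Evaluating the minimum in the definition of CVaR at $y_*$ gives
$$\operatorname{CVaR}_\alpha(S_J)\le k_\alpha+\frac{A_\nu+2}{\alpha J^{1/6}}.$$
Combining this with (1), (7) and $L_m\le L_n$ yields
$$\frac{\rho_p}{L_n\sqrt T}\le k_\alpha+\frac{A_\nu+2}{\alpha J^{1/6}}+2\kappa_\alpha\sqrt{\theta_T}.$$
The right side depends on neither $p$ nor $n$. Let $T\to\infty$, and then $J\to\infty$. ∎

### B.3 Proofs of Theorems 3.1 and 6.3

**Landau's sequence.** Let $P(\zeta)=\sum_{i=0}^mr_i\zeta^i$. The $r_i$ decrease strictly from $r_0=1$, and
$$(1-\zeta)P(\zeta)=1-\sum_{i=1}^m(r_{i-1}-r_i)\zeta^i-r_m\zeta^{m+1}.$$
The subtracted coefficients are positive and sum to one. Thus the right side vanishes in the closed unit disc only at $\zeta=1$. Since $P(1)>0$, the polynomial $P$ has no zero there.

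It follows that $H(\zeta)=\zeta^mP(1/\zeta)/P(\zeta)=\sum_ih_i\zeta^i$ is analytic on a neighborhood of the closed disc. It has modulus one on the circle, so Parseval's identity gives the orthogonality relations. By (2), $h_0+\dots+h_m$ is the coefficient of $\zeta^m$ in $HP^2=\zeta^mP(1/\zeta)P(\zeta)$. This coefficient is $L_m$. ∎

**The extremal sensor.** Let $m=\min(n,\lfloor T/\ln T\rfloor)$, and take the corresponding sequence $h$. Write $\bar w_s=w_s-\mathbb Ew_s$ and set
$$z_t=\sigma^{-1}\sum_{i\ge0}h_i\bar w_{t+m-i}.$$
This sensor has range $n$. The $z_t$ are independent standard normal variables, jointly Gaussian with the cells. Hence
$$D_tG_t=\operatorname{Cov}(G_t,z_t)\,z_t=\sigma\Big(\sum_{s=t}^Th_{t+m-s}\Big)z_t,$$
which equals $\sigma L_mz_t$ for $t\le T-m$.

The return is therefore normal with variance at least $\sigma^2L_m^2(T-m)$. Uniformly in $n$, we have $m/T\to0$ and, by (2), $L_m/L_n\to1$. This proves the lower bound, and Theorem 6.2 gives the upper bound. ∎

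## Appendix C: Proofs of the Simplification Lower Bounds

### C.1 Proof of Theorem 7.1

Normalize the cells to have mean zero and variance one. Put
$$\ell=\lceil\ln n\rceil,\qquad N=\lfloor T/\ell\rfloor,\qquad m=\lfloor n/\ell^2\rfloor .$$
Then $\ell\to\infty$, $N\ell/T\to1$, $(m+1)/N\to0$ and $L_m/L_n\to1$. Also $(m+2)\ell\le n$ for large $T$. Block $j$ consists of the indices $(j-1)\ell+1,\dots,j\ell$.

**Step 1: Gaussian coordinates.** For $j\ge1$, let $S_j$ be the sum of the cells in block $j$, divided by $\sqrt\ell$. Let $F$ be its distribution function.

The sequence $(w_s)_{s\le0}$ has an atomless law and is independent of all cells with positive index. We can therefore define, as measurable functions of it, mutually independent uniform variables $U_j$ for $j\ge1$ and standard normal variables $\gamma_j$ for $j\le0$. For $j\ge1$, set
$$\gamma_j=\Phi^{-1}\big(F(S_j-)+U_j\,[F(S_j)-F(S_j-)]\big),\qquad e_j=S_j-\gamma_j .$$
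The argument of $\Phi^{-1}$ is uniform, and applying $F^{-1}$ to it recovers $S_j$ almost surely (Rüschendorf 2009). Thus $(\gamma_j)_{j\in\mathbb Z}$ is an i.i.d. standard normal sequence, and the $e_j$ are i.i.d. and centered.

The pair $(S_j,\gamma_j)$ is the quantile coupling, so $\vartheta_\ell\triangleq\|e_j\|_2$ is the quadratic Wasserstein distance between the two laws. Weak convergence together with convergence of second moments implies convergence in this distance (Bickel and Freedman 1981, Section 8). The central limit theorem therefore gives $\vartheta_\ell\to0$.

**Step 2: The sensors.** Take $h$ from Theorem 3.1 with parameter $m$, and set
$$y_j=\sum_{i\ge0}h_i\gamma_{j+1+m-i}\qquad(1\le j\le N).$$
These variables are i.i.d. standard normal. Let $u_t=\eta y_j$ for $t$ in block $j\le N$, and let $u_t=0$ for $t>N\ell$.

For $t$ in block $j$, the function $u_t$ reads only cells with index at most $(j+1+m)\ell\le t+n$. Both sensors thus have range $n$. Moreover,
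$$\|\mathcal N(u,1)-\mathcal N(0,1)\|_1=2\big(2\Phi(|u|/2)-1\big)\le|u|.$$
This distance depends only on $|u|$, and $\mathbb E|u_t|\le\eta$. Property 1 follows.

**Step 3: The leading term of the return.** Consider either sensor. For $t$ in block $j\le N$, write
$$G_t=G_t'+\sqrt\ell\sum_{i=j+1}^N\gamma_i+\sqrt\ell\sum_{i=j+1}^Ne_i .$$
Here $G_t'$ collects the cells from $t$ to the end of block $j$, together with cells $N\ell+1,\dots,T$. For $t>N\ell$, put $G_t'=G_t$. Each $G_t'$ contains at most $2\ell$ cells, so
$$\Big\|\sum_tD_tG_t'\Big\|_2\le\sqrt{2\ell T}.$$

Let $\widetilde D_j=\mathbb E_{j\ell}-\mathbb E_{(j-1)\ell}$, which is the sum of the $D_t$ over block $j$. Apply the bound of Appendix B.1 to the filtration $(\mathcal F_{j\ell})_j$ and the costs $\tilde c_j=e_{j+1}$ for $j<N$, with $\tilde c_N=0$. This filtration has range $m$, because $\mathcal F_{j\ell}$ is independent of $(e_i)_{i>j+1+m}$. We obtain
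$$\Big\|\sqrt\ell\sum_{j=1}^N\widetilde D_j\sum_{i=j+1}^Ne_i\Big\|_2\le\vartheta_\ell L_m\sqrt T .$$
By Lemma 5.1, for both sensors,
$$\|R_p-\mu-X\|_2=o(L_n\sqrt T),\qquad\text{where }X\triangleq\sqrt\ell\sum_{j=1}^N\widetilde D_j\sum_{i=j+1}^N\gamma_i . \tag{10}$$

**Step 4: Evaluation of the leading term.** Under $p^0$, the observations are functions of the $|y_j|$ and independent noise. Replacing every $\gamma_i$ by $-\gamma_i$ preserves the joint law of $\gamma$ and the noise, and leaves the observations unchanged. Hence $\mathbb E_t\gamma_i=0$ for all $i$ and $t$, so $X=0$. Equations (1) and (10) give $\rho_{p^0}=o(L_n\sqrt T)$.

Under $p^+$, block $j$ supplies $\ell$ noisy readings of $\eta y_j$. The observation blocks are mutually independent and jointly Gaussian with $\gamma$. Let $\hat y_j$ be the conditional mean of $y_j$ given block $j$. Its variance is $\ell\eta^2/(1+\ell\eta^2)$, and Gaussian conditioning gives
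$$\widetilde D_j\sum_{i=j+1}^N\gamma_i=\Big(\sum_{i=j+1}^Nh_{j+1+m-i}\Big)\hat y_j .$$
The coefficient equals $L_m$ for $j\le N-m-1$. Thus $X$ is centered normal, with
$$\operatorname{Var}X\ge\ell(N-m-1)L_m^2\,\frac{\ell\eta^2}{1+\ell\eta^2}=(1-o(1))L_n^2T .$$
Theorem 6.1 and (10) give the matching upper bound, so $\operatorname{Var}X=(1+o(1))L_n^2T$. Equations (1), (2) and (10) now give the stated value of $\rho_{p^+}$. ∎

### C.2 Proof of Theorem 7.3

Let $z_1,\dots,z_T$ be the observations of the sensor $p^+$ from Theorem 7.1, with $n=T-1$ and $\eta=1$. All three models output these observations. At time 1 they also output a message.

- Under $q$, the message is $(w_1,\dots,w_T,0)$.
- Under $p'$, its last entry is changed to $1$ with probability $\epsilon/2$.
- Under $p$, the whole message is replaced by an erasure symbol with probability $\epsilon/2$.

These random choices are independent of everything else. Both $p$ and $p'$ have $\Delta_1\equiv\epsilon$ and no later discrepancy. Under $q$ and $p'$, the costs are known from time 1. The return is then $\sum_tw_t$, and (1) gives $\rho_{p'}\le\kappa_\alpha\sigma\sqrt T$.

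Let $I$ indicate an erasure under $p$. Since $I$ is observed at time 1 and is independent of the cells and the $z_t$,
$$R_p=I\,R_{p^+}+(1-I)\sum_{t=1}^Tw_t .$$
By Appendix C.1, $R_p-\mu$ equals $IX$ plus a centered term of $L^2$ norm $o(\sqrt T\ln T)$. Here $X$ is centered normal, independent of $I$, with standard deviation $(1+o(1))\sigma\sqrt T\ln T/\pi$.

The assumption on $\epsilon$ gives
$$\mathbb P(IX>0)=\epsilon/4\le\alpha\le1-\epsilon/4=\mathbb P(IX\ge0).$$
Thus $y=0$ attains the minimum in the definition of $\operatorname{CVaR}_\alpha(IX)$, and
$$\operatorname{CVaR}_\alpha(IX)=\frac{\mathbb E(IX)^+}{\alpha}=\frac{\epsilon}{2\alpha}\cdot\frac{\|X\|_2}{\sqrt{2\pi}} .$$
Together with (1), this proves the stated difference of values. Every certificate must contain both values, and Theorem 6.1 provides one of width $O(\sqrt T\ln T)$. ∎
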